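# A Quasi-Polynomial Approximation Scheme for Online Auctions with Patient, Correlated Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller has $k$ identical units, and bidders come and go over $T$ periods with private arrival times, departure times and values. Hajiaghayi, Kleinberg and Sandholm asked how hard it is to design the optimal mechanism when the joint distribution of this entire input is known. We study the question for at most $n$ bidders who cannot report early arrivals and whose values are integers between $1$ and $H$. The prior is arbitrary, and an oracle gives the probabilities of partial histories.

Our main result is a randomized online mechanism that runs in time $\exp(\mathrm{poly}(1/\varepsilon,\log(nTH)))$. It never oversells, and truthful reporting stochastically dominates every permitted misreport, whatever the other bidders report. Its expected revenue (or efficiency) is at least $1-\varepsilon$ times that of the best individually rational online mechanism with these properties in which losers pay nothing. This class includes the deterministic and the universally truthful mechanisms. We also show that, when the oracle is given as a circuit, approximating the optimal revenue to inverse-polynomial accuracy is PSPACE-complete.

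## Introduction

Automated mechanism design (Conitzer & Sandholm 2002) asks for an algorithm that turns a prior into a good mechanism. Hajiaghayi, Kleinberg, and Sandholm (2007) brought this program to online auctions. They optimized over non-decreasing price sequences, and used prophet inequalities to show that such prices do well when values are independent and the number of bidders is known.

Their paper closes with the general problem. Bidders are patient, and the seller knows the joint distribution of their number, arrivals, departures and values. Can the optimal mechanism be found in subexponential time, or in polynomial space? If not, can it be approximated?

Prophet inequalities cannot settle this. With dependent bids, no online mechanism need come within a constant factor of the offline optimum, so one has to compete with the optimal online mechanism directly. That mechanism is complicated for three reasons.

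- **Prices are promises.** A price available to a bidder who leaves today must also be available to one who stays longer, whoever arrives in the meantime. Each decision is therefore constrained by exponentially many futures.
- **Impossible histories matter.** A dominant-strategy mechanism must honor its prices on bid sequences of probability zero, which no simulation of the prior will produce.
- **Errors cannot be corrected afterwards.** An online algorithm can turn customers away when it runs out of stock. A mechanism that does so may break a promise and lose strategyproofness.

We show that all three difficulties can be overcome in quasi-polynomial time, with no assumption on how the bidders are correlated.

### Setting

There are $n$ potential bidders, periods $1,\dots,T$, and $k\le n$ identical units that do not expire. A *type* is a triple $\sigma=(a,d,v)$ with $1\le a\le d\le T$ and $v\in\{1,\dots,H\}$. The interval $[a,d]$ is its *window*. A bidder's utility is $v$ if she receives a unit within her window, and $0$ otherwise, minus her payment. Let $\Theta$ be the set of types, let $\bot$ denote a bidder who never appears, and put $M=|\Theta|+1$. Thus $H<M\le T^2H+1$.

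A *profile* is a vector $\theta\in(\Theta\cup\{\bot\})^n$. Its *history* $\theta^t$ is obtained by replacing every type that arrives after period $t$ with $\bot$. The prior $\mu$ is any distribution on profiles, so the market size is random as well.

Think of a profile as revealed period by period, and bidder by bidder within a period. We assume an oracle that returns the probability of any prefix of this process. With it we can compute the probability of a history and sample a profile conditioned on a history. The oracle is easy to implement for independent bidders, for a random number of independent bidders, and for explicit mixtures of such models. Oracle calls and arithmetic operations take unit time. We assume that at least one bidder appears. This loses nothing: conditioning on that event rescales all objectives equally, and the oracle is easily adjusted.

An *online mechanism* allocates in period $t$ using only the reported history $\theta^t$ and its own coins. It never allocates more than $k$ units. A bidder *wins* if she receives a unit within her reported window. Losers pay nothing, and winners pay at most their reported values. We consider two models of misreporting.

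- **Private times.** A bidder may report any type whose arrival is no earlier than her own. This is the model of Hajiaghayi, Kleinberg, and Sandholm. Write $\tau\sqsubseteq\sigma$ if the window of $\tau$ is contained in that of $\sigma$.
- **Public times.** A bidder may misreport only her value. Write $\tau\sqsubseteq\sigma$ if the two windows are equal.

A mechanism is *sd-strategyproof* if, for all reports of the others, a bidder's utility from the truth first-order stochastically dominates her utility from every permitted report. Truthfulness is then a dominant strategy whatever her attitude to risk. Deterministic strategyproof mechanisms have this property, and so do mixtures of them (universally truthful mechanisms).

The objective is either expected revenue or expected efficiency, the total value of the winners. OPT denotes its supremum over sd-strategyproof online mechanisms.

### Our contributions

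Our main result (Theorem 1) is an sd-strategyproof online mechanism that obtains $(1-\varepsilon)\mathrm{OPT}$ in time quasi-polynomial in $n$, $T$ and $H$, for each fixed $\varepsilon$. Only the objective is approximate. Feasibility and incentives hold exactly, on every profile. With public times, the guarantee also holds against all mechanisms that are truthful in expectation. With private times, we do not prove a guarantee against that larger class.

The proof describes a mechanism by exponentially many *offers*. Each bidder receives the best of the offers that she could obtain by misreporting, which builds in the incentive constraints. The resulting optimization problem compares a linear benefit with a monotone norm, and a parallel algorithm solves it in polylogarithmically many rounds. We measure overselling under a prior in which one report is replaced at random. This lets us withdraw each dangerous offer before it becomes a promise, at negligible cost. Finally, the mechanism computes only the offers it needs, by simulating the parallel algorithm on sampled futures.

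Our second result (Theorem 6) is that inverse-polynomial accuracy for revenue is PSPACE-complete when the oracle is a circuit. So the exponent in our running time must depend polynomially on $1/\varepsilon$, unless PSPACE has randomized subexponential-time algorithms.

### Prior work on online auctions

The model with private windows is due to Hajiaghayi, Kleinberg, and Parkes (2004). Hajiaghayi et al. (2005) characterized its deterministic truthful allocation rules by monotonicity, and our Lemmas 2 and 3 are randomized versions of that characterization. Pai and Vohra (2013) and Mierendorff (2016) study Bayesian optimal auctions with private deadlines and independent bidders. Their concern is the structure of the optimum rather than its complexity. Fiat et al. (2016) solve a single-buyer problem with a private deadline. For patient bidders with an arbitrary prior, we know of no earlier subexponential-time revenue guarantee better than the $O(\log H)$ factor of a fixed price.

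The case $T=1$ is the offline auction problem with correlated values. For one unit, Ronen (2001) obtained half of the optimal revenue in polynomial time. This was improved by Dobzinski, Fu, and Kleinberg (2011), and then to nearly $e/(e+1)$ by Chen et al. (2011). Dobzinski, Fu, and Kleinberg also observed that the offline linear program must include profiles that differ from the support in one coordinate. Papadimitriou and Pierrakos (2011) showed that the best deterministic auction is NP-hard to approximate within some constant, already for three bidders. This is why our mechanism is randomized.

### Prior work on computing online policies

Without incentive constraints, near-optimal policies for correlated inputs can be computed by nested simulation. Chen and Goldberg (2018) did this for optimal stopping. AmaniHamedani et al. (2026) give a nearly polynomial multiplicative scheme for stopping, using an additional oracle for the prophet's value. Cetin, Chen, and Goldberg (2025) evaluate a gradient method recursively along the realized history, and solve online packing problems up to additive error $\varepsilon T$. We borrow that idea. These algorithms do not address the three difficulties above. For heterogeneous goods, even a constant accuracy can be PSPACE-hard (Papadimitriou et al. 2021).

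Our parallel algorithm adapts the methods of Luby and Nisan (1993) and Young (2001) for positive linear programs. Simulating such algorithms locally is also a known idea (Kuhn, Moscibroda, & Wattenhofer 2006; Parnas & Ron 2007), and Hassidim, Mansour, and Vardi (2014) used local computation in mechanism design. The local packing algorithms are suited to $T=1$, where the problem is a packing program of polynomial degree. For patient bidders the degree is exponential, and overlapping promises do not add up as packing variables do.

## An approximation scheme

**Theorem 1.** *Consider either objective and either model of misreporting, with values in $\{1,\dots,H\}$ and oracle access to an arbitrary prior. For every $\varepsilon\in(0,1)$ there is an sd-strategyproof online mechanism with expected objective at least $(1-\varepsilon)\mathrm{OPT}$. Its total running time, including its design, is*
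$$\exp\!\big(O(\varepsilon^{-5}\log^9(2nTH/\varepsilon))\big).$$
*With public times, OPT is also the optimum over online mechanisms that are truthful and individually rational in expectation.*

Throughout the proof, $\kappa=1$ for revenue and $\kappa=0$ for efficiency. Let $W$ be the expected sum of the $k$ highest values, and let $L=\lceil1+\ln H\rceil$.

Posting a price $z$ and selling in order of arrival is strategyproof. It earns $z\,\mathbb E\min(k,\#\{i:v_i\ge z\})$. Dividing by $z$ and summing over $z=1,\dots,H$ gives $W$. Hence, for either objective,
$$1\le \mathrm{OPT}\le W\le L\cdot\mathrm{OPT},\qquad W\le nH.\tag{1}$$

### Mechanisms as systems of offers

An *offer* is a triple $s=(i,\tau,g)$. Here $i$ is a bidder, $\tau\in\Theta$, and $g$ is a history of the other bidders through period $d(\tau)$. The offer is *visible* at $\theta$ if $\theta_{-i}^{d(\tau)}=g$.

Given a nonnegative vector $y$ indexed by offers, write $y_{i,\tau}(\theta)$ for its entry at $(i,\tau,\theta_{-i}^{d(\tau)})$. This number does not depend on $\theta_i$. Exactly $n(M-1)$ offers are visible at each profile. Define
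$$D(\sigma,z)=\{\tau\sqsubseteq\sigma: v(\tau)\le z\},\qquad C(\sigma)=\{\sigma\}\cup D(\sigma,v(\sigma)-1).$$
For a bidder of type $\theta_i\in\Theta$ and value $v_i$, let
$$X_i(\theta)=\max_{\tau\in C(\theta_i)}y_{i,\tau}(\theta),\qquad Q_{i,z}(\theta)=\max_{\tau\in D(\theta_i,z)}y_{i,\tau}(\theta),\qquad I_i(\theta)=\sum_{z=1}^{v_i-1}Q_{i,z}(\theta).$$
These will be her winning probability, the distribution function of her price, and her expected utility. They are zero for absent bidders, and an empty maximum is zero. Note that $Q_{i,v_i-1}\le X_i\le Q_{i,v_i}$.

Call $y$ *feasible* if its entries lie in $[0,1]$ and $\sum_iX_i(\theta)\le k$ for every profile $\theta$. Put
$$\mathrm{Val}(y)=\mathbb E_\mu\sum_i\big(v_iX_i-\kappa I_i\big).$$
Every summand is nonnegative.

**Lemma 2.** *For every sd-strategyproof online mechanism there is a feasible $y$ such that $X_i(\theta)=y_{i,\theta_i}(\theta)$ for every present bidder and $\mathrm{Val}(y)$ is at least the mechanism's objective. With public times, the same holds for mechanisms that are truthful and individually rational in expectation.*

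*Proof.* Let $y_{i,\tau}(\theta)$ be the probability that $i$ wins under the reports $(\tau,\theta_{-i})$. As the mechanism is online, this depends only on $\tau$ and $\theta_{-i}^{d(\tau)}$.

Let $u\ge0$ be the utility of a truthful bidder $i$, and let $z<v_i$. Reporting $\tau\in D(\theta_i,z)$ would give her utility at least $v_i-z$ with probability at least $y_{i,\tau}(\theta)$. By stochastic dominance, $\Pr[u\ge v_i-z]\ge Q_{i,z}$.

Since losers have utility zero, the case $z=v_i-1$ gives $X_i=y_{i,\theta_i}$. So $y$ is feasible. Summing over $z$ gives $\mathbb Eu\ge I_i$, so her expected payment is at most $v_iX_i-I_i$.

For the last claim, fix her window and the other reports. Let $x(v)$ and $U(v)$ be her winning probability and expected utility at value $v$. Truthfulness in expectation gives $x(v-1)\le U(v)-U(v-1)\le x(v)$, and $U(1)\ge0$. So $x$ is non-decreasing and $U(v)\ge\sum_{z<v}x(z)$. These are the same two conclusions. $\square$

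**Lemma 3.** *For every feasible $y$ there is an sd-strategyproof online mechanism with objective $\mathrm{Val}(y)$. It reads only entries of $y$ that are visible at the reported profile, and reads $y_{i,\tau}(\theta)$ no earlier than period $d(\tau)$.*

*Proof.* We allocate by systematic sampling (Madow 1949). Draw $U$ uniformly from $[0,1)$. Process each bidder at her reported departure, breaking ties by index. Let $A$ be the sum of $X_j$ over the bidders already processed. Bidder $i$ wins if $(A,A+X_i]$ contains a point of $U+\mathbb Z$. A winner draws $\rho$ uniformly from $(0,X_i]$ and pays the least $z$ with $Q_{i,z}\ge\rho$.

These quantities are known at her departure. At most $k$ units are sold, bidder $i$ wins with probability exactly $X_i$, and she pays at most her reported value.

Now fix $\theta_{-i}$. Draw $\rho$ uniformly from $(0,1]$, and for each report $\tau$ let
$$P(\tau)=\min\Big\{z:\max_{\tau'\in D(\tau,z)}y_{i,\tau'}(\theta)\ge\rho\Big\},$$
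with $\min\emptyset=\infty$. The outcome of reporting $\tau$ has the same distribution as the following: she wins if $\rho\le X_i(\tau,\theta_{-i})$, and then pays $P(\tau)$. In this experiment she wins whenever $P(\tau)<v(\tau)$, and only if $P(\tau)\le v(\tau)$.

So a truthful bidder of type $\sigma=(a,d,v)$ has utility $(v-P(\sigma))^+$, whose mean is $I_i$. A report $\tau\sqsubseteq\sigma$ yields $0$ or $v-P(\tau)$, and $P(\tau)\ge P(\sigma)$ because $D(\tau,z)\subseteq D(\sigma,z)$. Any other permitted report departs after $d$, so it delivers a unit too late and yields at most $0$. The truth is thus at least as good for every $\rho$. $\square$

The feasible set is compact, so the two lemmas show that $\mathrm{OPT}=\max\mathrm{Val}(y)$. They also prove the last sentence of Theorem 1. Fix an optimal $y^*$ of the form given by Lemma 2.

### Finding good offers in few rounds

Set
$$\delta=\frac{\varepsilon}{20L},\qquad N=\Big\lceil\frac{nM}{\delta}\Big\rceil,\qquad p=\Big\lceil\frac{4\ln N}{\ln(1+\delta)}\Big\rceil,\qquad \alpha=\frac{\delta}{4p}.$$
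Let $R$ be the least integer with $(1+\alpha)^{\delta R/2}\ge N^2$. Then $p=O(\delta^{-1}\log N)$ and $R=O(\delta^{-3}\log^2N)$.

The *perturbed prior* $\nu$ is defined as follows. Draw $\theta$ from $\mu$, choose a bidder uniformly at random, and replace her type by a uniform element of $\Theta\cup\{\bot\}$. Then $\mu\le M\nu$ pointwise.

Let $\pi_s$ be the probability under $\nu$ that $s$ is visible, and call $s$ *live* if $\pi_s>0$. Only live offers affect Val, so we set all other entries to zero and index vectors by the live offers.

Define $\hat X_i$ and $\hat Q_{i,z}$ by replacing the maxima in $X_i$ and $Q_{i,z}$ with $\ell_p$ norms. This increases them by a factor between $1$ and $M^{1/p}\le1+\delta$. Put $\Lambda(\theta)=\sum_i\hat X_i(\theta)/k$ and
$$B(y)=\mathbb E_\mu\sum_{i:\theta_i\ne\bot}v_i\,y_{i,\theta_i}(\theta),\qquad \hat I(y)=\mathbb E_\mu\sum_i\sum_{z<v_i}\hat Q_{i,z}(\theta),$$
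$$S(y)=\Big(\mathbb E_\nu\Big[\Lambda(\theta)^p+\sum_{i,\tau}y_{i,\tau}(\theta)^p\Big]\Big)^{1/p}.$$
The benefit $B$ is linear; write $B(y)=\sum_sb_sy_s$. The function $S$ measures how far $y$ must be scaled down to be feasible on almost all profiles. For a target $r\in[1,nH]$, define the cost
$$G(y)=\kappa\hat I(y)+rS(y).$$
It is convex, non-decreasing and homogeneous of degree one. We need two further facts.

First, the cost of $y^*$ is nearly covered by its benefit. Feasibility gives $S(y^*)^p\le M+nM\le N$, so $S(y^*)\le1+\delta$. Also $B(y^*)-\kappa\,\mathbb E_\mu\sum_iI_i=\mathrm{OPT}$, where $I_i$ is evaluated at $y^*$. Therefore
$$r\le\mathrm{OPT}\quad\Longrightarrow\quad G(y^*)\le(1+\delta)B(y^*).\tag{2}$$

Second, the gradient of $G$ is stable. For positive $y$ and an offer $s$ to bidder $i$, we have $\partial_sG(y)=\pi_s\,\mathbb E_\nu[\gamma_s(\theta)\mid s\text{ visible}]$, where
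$$\gamma_s(\theta)=\kappa\frac{\mu(\theta)}{\nu(\theta)}\sum_{z<v_i}\partial_s\hat Q_{i,z}(\theta)+rS(y)^{1-p}\Big(\frac{\Lambda(\theta)^{p-1}\,\partial_s\hat X_i(\theta)}{k}+y_s^{p-1}\Big).\tag{3}$$
Here $\partial_s\hat X_i$ is either identically zero or equal to $(y_s/\hat X_i)^{p-1}\le1$, and likewise for $\hat Q_{i,z}$. If every entry of $y$ grows by a factor in $[1,1+\alpha]$, each term of (3) grows by a factor of at most $(1+\alpha)^{2p}\le1+\delta$. Thus
$$y\le y'\le(1+\alpha)y\quad\Longrightarrow\quad\nabla G(y')\le(1+\delta)\nabla G(y).\tag{4}$$

We first describe the algorithm as if it could store all the offers.

> **Algorithm GrowOffers**
>
> **Input:** the oracle for $\mu$ and a target $r$
>
> **Output:** a vector $\bar y$ of offers
>
> 1. Set $y_s=1$ for every live offer $s$.
> 2. Repeat $R$ times, for all live $s$ simultaneously:
>    - estimate $\partial_sG(y)$ within a factor $(1+\delta)^{1/2}$;
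>    - if the estimate is at most $(1+\delta)^{5/2}b_s$, multiply $y_s$ by $1+\alpha$.
> 3. Find $\lambda$ with $(1+\delta)S(y)\le\lambda\le(1+\delta)^3S(y)$, and return $\bar y=y/\lambda$.

**Lemma 4.** *If $r\le\mathrm{OPT}$ and all estimates are as accurate as specified, then $G(\bar y)\le(1+6\delta)B(\bar y)$.*

*Proof.* By homogeneity it suffices to prove this for the final $y$.

An entry grows only if $\partial_sG\le(1+\delta)^3b_s$. So, by convexity and (4), a round that moves $y$ to $y'$ satisfies
$$G(y')-G(y)\le\nabla G(y')\cdot(y'-y)\le(1+\delta)^4\big(B(y')-B(y)\big).$$
At the start, $\hat I\le2nH$ and $S\le4n$, so $G\le6n^2H\le\delta N^2$. At the end, therefore,
$$G(y)\le\delta N^2+(1+\delta)^4B(y).$$
Since $\delta\le1/20$, it remains to show that $B(y)\ge N^2$.

Give offer $s$ the weight $w_s=b_sy^*_s/B(y^*)$. These weights sum to one. In every round, convexity, Euler's identity $\nabla G(y)\cdot y=G(y)$, and (2) give
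$$\nabla G(y)\cdot y^*\le G(y^*)\le(1+\delta)B(y^*).$$
An entry that does not grow has $\partial_sG>(1+\delta)^2b_s$. So such entries have total weight at most $1/(1+\delta)$, and entries of total weight at least $\delta/2$ grow.

After $R$ rounds, $\sum_sw_s\ln y_s\ge(\delta R/2)\ln(1+\alpha)\ge\ln N^2$. Since $y^*_s\le1$ and $B(y^*)\ge1$, Jensen's inequality gives
$$B(y)\ge B(y^*)\sum_sw_sy_s\ge N^2.\qquad\square$$

### Keeping every promise

The vector $\bar y$ may oversell on rare profiles. We repair it by withdrawing offers. A withdrawal must not depend on the bidder's own report or on later arrivals. Define the total promised by period $t$ as
$$\mathrm{load}_t(\theta)=\sum_{i:\theta_i\ne\bot}\max\{\bar y_{i,\tau}(\theta):\tau\in C(\theta_i),\ d(\tau)\le t\}.$$
This is non-decreasing in $t$. It depends only on $\theta^t$, because a bidder who arrives after $t$ has no qualifying $\tau$.

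*Withdraw* the offer $s=(i,\tau,g)$ if either of the following holds:

- $\bar y_s>1$;
- $\mathrm{load}_{d(\tau)}(\sigma,g)>k$ for some report $\sigma\in\Theta\cup\{\bot\}$ of bidder $i$.

Let $y^\circ$ be $\bar y$ with the withdrawn entries set to zero.

**Lemma 5.** *The vector $y^\circ$ is feasible, whether or not the estimates were accurate. If they were accurate and $r\le\mathrm{OPT}$, then*
$$\mathrm{Val}(y^\circ)\ge r(1+\delta)^{-3}-13\delta W.$$

*Proof.* Fix any profile $\theta$. If $\mathrm{load}_T(\theta)\le k$, the supply constraint holds at $\theta$. Otherwise let $t$ be the first period with $\mathrm{load}_t(\theta)>k$. Taking $\sigma=\theta_i$ shows that every visible offer with $d(\tau)\ge t$ is withdrawn. Hence $y^\circ$ allocates at most $\mathrm{load}_{t-1}(\theta)\le k$ at $\theta$. Its entries are at most $1$, so it is feasible.

Call a profile *bad* if $\mathrm{load}_T(\theta)>k$ or some visible entry of $\bar y$ exceeds $1$. On a bad profile, the integrand defining $S(\bar y)^p$ exceeds $1$. Therefore
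$$\nu(\text{bad})\le S(\bar y)^p\le(1+\delta)^{-p}\le N^{-4}.$$

Call $\theta$ *clean* if no profile of the form $(\sigma,\theta_{-i})$ is bad. No offer visible at a clean profile is withdrawn. Let $\mathcal U$ be the set of profiles that are not clean. By a union bound and the definition of $\nu$,
$$\mu(\mathcal U)\le nM\,\nu(\text{bad})\le nMN^{-4}.$$

The integrand of $B(\bar y)$ is at most $nH\Lambda$. Also $\mathbb E_\mu\Lambda^2\le M\,\mathbb E_\nu\Lambda^2\le MS(\bar y)^2\le M$. By Cauchy–Schwarz, the contribution of $\mathcal U$ to $B(\bar y)$ is at most
$$nH\,(nM^2N^{-4})^{1/2}\le nH/N\le\delta.$$

On a clean profile, the integrand of $B(\bar y)$ is at most the sum of the $k$ highest values. So $B(\bar y)\le W+\delta\le2W$.

The integrand of $\mathrm{Val}(y^\circ)$ is always nonnegative. On clean profiles it is at least the integrand of $B(\bar y)-\kappa\hat I(\bar y)$. Using Lemma 4,
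$$\mathrm{Val}(y^\circ)\ge B(\bar y)-\kappa\hat I(\bar y)-\delta\ge rS(\bar y)-6\delta B(\bar y)-\delta\ge r(1+\delta)^{-3}-13\delta W.\qquad\square$$

### Computing offers on demand

*Proof of Theorem 1.* It remains to supply the estimates, to avoid storing the offers, and to choose $r$.

**Sampling.** For $s=(i,\tau,g)$ and $d=d(\tau)$, the oracle gives $b_s=v(\tau)\,\mu(\theta^d=(\tau,g))$. It also gives $\mu(\theta)$ and
$$\nu(\theta)=\frac1{nM}\sum_{j,\sigma}\mu(\sigma,\theta_{-j}).$$

Next we compute $\pi_s$ and sample from $\nu$ conditioned on $s$ being visible. Consider the perturbed bidder $j$, her new type $\sigma$, and the unperturbed history $h$ through period $d$. This triple determines whether $s$ is visible. If it is, then $h$ agrees with $g$ outside coordinates $i$ and $j$. So at most $nM^3$ triples make $s$ visible. Each has the known probability $\mu(\theta^d=h)/(nM)$, and these probabilities sum to $\pi_s$. To sample, choose a triple in proportion to its probability, extend $h$ according to $\mu$, and apply the replacement.

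**Estimates.** Throughout Step 2, $1\le y_s\le Y$, where $Y=(1+\alpha)^R=N^{O(1/\delta)}$. It follows that $1\le S(y)\le4nY$ and $\Lambda\le2nY$. Hence both $\gamma_s$ and the integrand of $S(y)^p$ lie in $[1/\Gamma,\Gamma]$, where
$$\Gamma=(NY)^{p+2}=\exp(O(\delta^{-2}\log^2N)).$$
The lower bound on $\gamma_s$ comes from the last term of (3).

In each round, estimate $S(y)^p$ by an average of $J$ fresh samples. Then, for each $s$, substitute this estimate into (3) and average over $J$ fresh conditional samples. Step 3 uses one more estimate of $S(y)^p$.

By Hoeffding's inequality, each average has relative error at most $\delta/10$, except with probability $2\exp(-J\delta^2/(50\Gamma^4))$. Errors of this size meet the specification of GrowOffers. There are at most $nM^{n+1}$ offers. So with $J=\Gamma^4\,\mathrm{poly}(N)$, all estimates are accurate with probability at least $1-\delta/2$, simultaneously for all offers, all rounds, and all the targets tried below.

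**Recursion.** Attach an independent random tape to each estimate, indexed by its target, round and offer. Generate a tape when it is first needed, and store it. The estimates of $S^p$, and the number $\lambda$, are computed before the auction.

An entry of $y$ after $j+1$ rounds is determined by its tape, its previous value, and the entries after $j$ rounds that are visible at $J$ sampled profiles. That is at most $JN+1$ recursive calls. So one entry of $\bar y$ costs
$$(J\,\mathrm{poly}(N))^{O(R)}=\exp(O(\delta^{-5}\log^4N))\tag{5}$$
operations. One entry of $y^\circ$ needs only $\mathrm{poly}(N)$ entries of $\bar y$. The calculation for an offer $(i,\tau,g)$ uses no information about the actual reports other than $g$.

**Choosing the target.** Before the auction, try every power $r$ of $1+\delta$ in $[1,nH]$. For each, estimate $\mathrm{Val}(y^\circ)$ within an additive $\delta$, using $\mathrm{poly}(N)$ samples from $\mu$. The total failure probability can be made at most $\delta/2$. Keep the target with the best estimate, and run the mechanism of Lemma 3 on its vector $y^\circ$. In all, this takes $\mathrm{poly}(N)$ computations of cost (5), which gives the stated running time.

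Generating tapes on demand has the same distribution as drawing them all in advance. Once the tapes and the preliminary samples are fixed, $y^\circ$ is a fixed feasible vector that does not depend on the reports. By Lemma 3, the mechanism is therefore feasible and sd-strategyproof, even when some estimate fails.

By (1), some target satisfies $\mathrm{OPT}/(1+\delta)\le r\le\mathrm{OPT}$. Lemma 5 and (1) now bound the expected objective from below by
$$(1-\delta)\big((1-4\delta)\mathrm{OPT}-13\delta W-2\delta\big)\ge(1-20\delta L)\mathrm{OPT}=(1-\varepsilon)\mathrm{OPT}.\qquad\square$$

## Inverse-polynomial accuracy

In this section the input consists of a Boolean circuit implementing the oracle, together with $n,T,H,k$ and $\lceil1/\varepsilon\rceil$ in unary.

**Theorem 6.** *The optimal revenue can be approximated within a factor $1-\varepsilon$ in polynomial space. Doing so is PSPACE-hard, even when $k=T=1$.*

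For the upper bound, run the algorithm of Theorem 1 with each sample average replaced by the full sum. The recursion has polynomial depth $R$, and each entry of $y$ is stored as an integer exponent. The sums have nonnegative terms and are needed only to inverse-polynomial relative accuracy, so polynomial space suffices for each. Finally, sum over all profiles to evaluate $\mathrm{Val}(y^\circ)$.

For hardness, we encode an interactive proof as a packing program, then as a system of lines in a grid, and finally as a prior. Notation introduced below is local to this section.

### From formulas to packing programs

We use the sum-check protocol for quantified Boolean formulas (Shamir 1992), in the version of Shen (1992). We may assume that the matrix of the formula is a 3-CNF in which each variable occurs a bounded number of times. To arrange this, replace the occurrences by innermost existential copies linked by equalities. The polynomials in the protocol then have degree at most a constant $\Delta$.

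The protocol supplies an integer $m$ and a prime field $F$, both of polynomial size, with $|F|\ge2\Delta m$. Let $\mathcal P$ be the set of polynomials over $F$ of degree at most $\Delta$. There are functions $V_t:F^t\to F$ for $0\le t\le m$, and polynomial-time maps $\chi_t:F^t\times\mathcal P\to F$ for $t<m$, with the following properties.

- $V_0$ is $1$ if the formula is true and $0$ otherwise.
- $V_m$ is computable in polynomial time.
- For $t<m$ and $\omega\in F^t$, there is $q_\omega\in\mathcal P$ with $\chi_t(\omega,q_\omega)=V_t(\omega)$ and $q_\omega(u)=V_{t+1}(\omega u)$ for all $u\in F$.

Set $\mathcal P_0=\{q\in\mathcal P:\chi_0(q)=1\}$ and $\mathcal P_t=\mathcal P$ for $0<t<m$. At the last level, set $\mathcal P_m=\{0\}$, $q_\omega=0$ and $\chi_m(\omega,0)=V_m(\omega)$.

Our program has a variable $\xi(\omega,c,q)\ge0$ for each $0\le t\le m$, $\omega\in F^t$, $c\in F$ and $q\in\mathcal P_t$. Call the variable *valid* if $c=\chi_t(\omega,q)$. Its weight is $|F|^{-t}$ if it is valid and $0$ otherwise. We maximize the weighted sum subject to
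$$\sum_{c,q}\xi(\omega,c,q)\le1\tag{6}$$
for every $\omega$, and
$$\sum_q\xi(\omega u,c,q)+\sum_{(c',q'):\,q'(u)\ne c}\xi(\omega,c',q')\le1\tag{7}$$
for every $\omega$ of length less than $m$ and all $u,c\in F$.

**Lemma 7.** *The optimum is $m+1$ if the formula is true, and at most $m+\frac12$ if it is false.*

*Proof.* Constraint (6) bounds the optimum by $m+1$. For a true formula, this bound is attained by setting $\xi(\omega,V_t(\omega),q_\omega)=1$ for all $\omega$ and the other variables to zero.

Suppose the formula is false. We may assume that invalid variables are zero. Let $f(\omega)$ be the left side of (6), and let $h(\omega)$ be the part of it with $c=V_t(\omega)$. Then $h=0$ at level $0$, and $h=f$ at level $m$.

A valid variable with $c\ne V_t(\omega)$ has $q\ne q_\omega$. These two polynomials agree in at most $\Delta$ points. Take $c=q_\omega(u)$ in (7) and average over $u$:
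$$\mathbb E_uh(\omega u)\le1-\Big(1-\frac{\Delta}{|F|}\Big)\big(f(\omega)-h(\omega)\big)\le h(\omega)+1-f(\omega)+\frac{\Delta}{|F|}.$$
Write $f_t$ for the average of $f$ at level $t$. Averaging over $\omega$ and summing over levels gives $f_m\le\sum_{t<m}(1-f_t)+\frac12$. The objective $\sum_{t\le m}f_t$ is therefore at most $m+\frac12$. $\square$

### From packing programs to lines

A *line system* is a weighted set of axis-parallel lines in a grid $\{2,\dots,K+1\}^n$. Its *value* is the maximum of $\sum_\ell\mathrm{wt}(\ell)z_\ell$ over $z\ge0$, subject to $\sum_{\ell\ni P}z_\ell\le1$ at every point $P$.

Give each variable above the *name* $(t,c,q)$. Give constraints (6) and (7) the names $(t)$ and $(t,u,c)$, where $t$ is the length of $\omega$. An occurrence of a variable in a constraint is named by the pair of their names. There are polynomially many names. An occurrence name whose constraint has level $t$ has exactly one instance for each $\omega\in F^t$.

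The grid has the following coordinates, in this order:

- $w_1,\dots,w_{m+1}$, with alphabet $F\cup\{*,\#\}$;
- $A$, whose alphabet is the set of variable and constraint names;
- $E$, whose alphabet is $0$ together with the occurrence names;
- a bit $J$, and a bit $Z_e$ for each occurrence name $e$.

Embed all the alphabets in $\{2,\dots,K+1\}$ for a polynomial $K$. When we specify $w$ by a short string, its remaining entries are $*$.

The variable with name $x$ and index $\omega$ becomes the line in direction $E$ with $w=\omega$, $A=x$, $J=0$ and all $Z_e=0$. The line has the variable's weight. The constraint with name $\beta$ and index $\omega\in F^t$ becomes the point with $w=\omega\#$, $A=\beta$, $E=0$, $J=1$ and all $Z_e=0$.

For an occurrence named $e$ in this constraint, start on the variable's line at $E=e$. Walk to the constraint's point in six steps:
$$Z_e\gets1,\quad A\gets\beta,\quad w_{t+1}\gets\#,\quad E\gets0,\quad J\gets1,\quad Z_e\gets0.$$
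Add the six lines containing these steps, each with weight $|F|^{-t}$.

There are no unintended intersections. A point with $Z_e\ne0$ lies only on lines of walks named $e$. Two such walks differ in one of their first $t$ coordinates, which neither walk changes. Within a walk, two nonconsecutive lines differ in the coordinate changed by an intermediate step. A point with all $Z_e=0$ lies on a line of a walk only if it is that walk's start or end. Starts of different walks are distinct, and the coordinate $A$ separates the ends from all starts and variable lines.

**Lemma 8.** *The value of this line system is the optimum of the packing program plus three times the number of occurrence names.*

*Proof.* Given a feasible $\xi$, put $\xi$ on each variable's line, and put $1-\xi,\xi,1-\xi,\xi,1-\xi,\xi$ along each of its walks. This is feasible and has the stated value.

Conversely, take a feasible $z$. On one walk, let $z_0$ be the value of the variable's line and $z_1,\dots,z_6$ the values of the six lines. Pairing consecutive lines in the two possible ways gives
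$$z_1+\dots+z_6\le3-(z_0-z_6)^+.$$
Define $\xi$ for each variable as the minimum of its $z_0$ and the values $z_6$ of all its walks. Then $\xi$ is feasible. Moreover, $z_0-\xi$ is at most the sum of $(z_0-z_6)^+$ over those walks. Each walk line weighs at least as much as its variable's line, so the walks lose at least as much as $z_0$ gains over $\xi$. $\square$

### From lines to auctions

The last step is related to the view of auctions as packings of segments in Papadimitriou and Pierrakos (2011). Let $k=T=1$ and $H=2(K+1)$, and take one bidder for each coordinate. Let $\Omega$ be the total weight of the lines. It equals $\sum_t|\mathcal P_t|$ plus six times the number of occurrence names, so it is polynomially bounded.

For a line $\ell$ in direction $i$, let $P_\ell$ be the profile in which bidder $i$ has value $1$ and the others have the fixed coordinates of $\ell$. The prior draws $\ell$ in proportion to its weight, and draws a bidder $j$ uniformly. If $j=i$, it outputs $P_\ell$. Otherwise it outputs $P_\ell$ with the value of $j$ raised to $H$.

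**Lemma 9.** *For this prior, $n\Omega\cdot\mathrm{OPT}$ equals the value of the line system plus $(n-1)H\Omega$.*

*Proof.* Take any strategyproof mechanism, and let $X_j(\theta)$ be its winning probabilities. For a line $\ell$ in direction $i$, put $z_\ell=X_i(P_\ell)$. By monotonicity, $i$ wins with probability at least $z_\ell$ at every grid point of $\ell$. So $z$ is feasible.

The revenue at $P_\ell$ is at most $z_\ell+\frac H2\sum_{j\ne i}X_j(P_\ell)$. When the value of $j$ is raised to $H$, her expected utility is at least $\frac H2X_j(P_\ell)$, so the revenue is at most $H-\frac H2X_j(P_\ell)$. These $n$ bounds sum to $z_\ell+(n-1)H$. This proves the upper bound.

For the lower bound, take a feasible $z$. If the other bidders' values specify a line $\ell$ of the system in direction $i$, sell to $i$ at price $1$ with probability $z_\ell$. Otherwise, offer her the unit at price $H$, provided that no other bidder reports $H$.

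At a grid point, the winning probabilities sum to at most $1$ by the choice of $z$. At any other profile, at most one bidder can win. Lemma 3 therefore gives a mechanism. It earns $z_\ell$ at $P_\ell$, and $H$ at each raised profile. $\square$

*Proof of hardness in Theorem 6.* By Lemmas 7–9, true and false formulas lead to optimal revenues on opposite sides of a known interval of length $1/(2n\Omega)$. Since $\mathrm{OPT}\le H$, accuracy $\varepsilon=1/(8n\Omega H)$ distinguishes them.

It remains to implement the oracle. The prior is a mixture of polynomially many components with known weights. A component fixes $j$ and a family of lines: either the valid variable lines with given $(t,q)$, or one step of the walks with a given name.

Within a component, $\omega$ is uniform in $F^t$. It fills the first $t$ coordinates, except that coordinate $j$ may be overwritten. The other coordinates are polynomial-time functions of $\omega$. The probability of a prefix of length at most $t$ is thus a product. The probability of a longer prefix is a sum over at most $|F|$ choices of $\omega$. $\square$

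The revenue of a mechanism can be estimated by running it on samples. A scheme like that of Theorem 1 with running time $\exp(\varepsilon^{-o(1)}\mathrm{polylog}(nTH))$ would therefore decide quantified Boolean formulas in randomized subexponential time.

## Conclusions and open problems

For identical units and polynomially bounded integer values, the optimal sd-strategyproof online mechanism can be approximated to any fixed accuracy in quasi-polynomial time. This holds with private arrivals and departures, an uncertain number of bidders, and arbitrary correlation. At inverse-polynomial accuracy, the revenue problem is PSPACE-complete.

Three questions remain beyond our methods. The first concerns private times when truthfulness is required only in expectation. A seller may then honor an earlier price with a different lottery of equal expected utility. Promises no longer accumulate monotonically, and withdrawing new offers need not restore feasibility.

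The second concerns reusable goods, which Hajiaghayi, Kleinberg, and Sandholm also raised. Our rounding relies on serving each winner at her departure, and this is not always possible when a unit expires in every period.

The third is whether independent patient bidders admit a polynomial-time approximation scheme. Our hardness proof uses correlation in an essential way.

## References

AmaniHamedani, A.; Aouad, A.; Işık, S.; Kesselheim, T.; and Saberi, A. 2026. Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829.

Cetin, S.; Chen, Y.; and Goldberg, D. A. 2025. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Chen, X.; Hu, G.; Lu, P.; and Wang, L. 2011. On the approximation ratio of k-lookahead auction. In *Workshop on Internet and Network Economics*.

Chen, Y., and Goldberg, D. A. 2018. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

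Conitzer, V., and Sandholm, T. 2002. Complexity of mechanism design. In *Conference on Uncertainty in Artificial Intelligence*.

Dobzinski, S.; Fu, H.; and Kleinberg, R. 2011. Optimal auctions with correlated bidders are easy. In *ACM Symposium on Theory of Computing*.

Fiat, A.; Goldner, K.; Karlin, A. R.; and Koutsoupias, E. 2016. The FedEx problem. In *ACM Conference on Economics and Computation*.

Hajiaghayi, M.; Kleinberg, R.; Mahdian, M.; and Parkes, D. C. 2005. Online auctions with re-usable goods. In *ACM Conference on Electronic Commerce*.

Hajiaghayi, M.; Kleinberg, R.; and Parkes, D. C. 2004. Adaptive limited-supply online auctions. In *ACM Conference on Electronic Commerce*.

Hajiaghayi, M.; Kleinberg, R.; and Sandholm, T. 2007. Automated online mechanism design and prophet inequalities. In *AAAI*.

Hassidim, A.; Mansour, Y.; and Vardi, S. 2014. Local computation mechanism design. In *ACM Conference on Economics and Computation*.

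Kuhn, F.; Moscibroda, T.; and Wattenhofer, R. 2006. The price of being near-sighted. In *ACM-SIAM Symposium on Discrete Algorithms*.

Luby, M., and Nisan, N. 1993. A parallel approximation algorithm for positive linear programming. In *ACM Symposium on Theory of Computing*.

Madow, W. G. 1949. On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20.

Mierendorff, K. 2016. Optimal dynamic mechanism design with deadlines. *Journal of Economic Theory* 161.

Pai, M., and Vohra, R. 2013. Optimal dynamic auctions and simple index rules. *Mathematics of Operations Research* 38.

Papadimitriou, C., and Pierrakos, G. 2011. On optimal single-item auctions. In *ACM Symposium on Theory of Computing*.

Papadimitriou, C.; Pollner, T.; Saberi, A.; and Wajc, D. 2021. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. In *ACM Conference on Economics and Computation*.

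Parnas, M., and Ron, D. 2007. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoretical Computer Science* 381.

Ronen, A. 2001. On approximating optimal auctions. In *ACM Conference on Electronic Commerce*.

Shamir, A. 1992. IP = PSPACE. *Journal of the ACM* 39.

Shen, A. 1992. IP = PSPACE: Simplified proof. *Journal of the ACM* 39.

Young, N. E. 2001. Sequential and parallel algorithms for mixed packing and covering. In *Symposium on Foundations of Computer Science*.
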